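# Joint Pricing and Resource Allocation When the Slope of Demand Changes Every Period

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller stocks $m$ suppliers, posts one price to $n$ consumers with linear demands, and fills their orders through a transportation program. Existing $\sqrt T$ regret bounds for this problem keep the demand slopes fixed. We let an adversary choose every intercept and every slope in every period. Although the profit is neither concave nor smooth, we achieve $\tilde O(\sqrt{Tmn})$ regret, and $\tilde O(n^{1/4}\sqrt{Tm})$ if no consumer can be priced out. For a market of bounded volume and fixed $m$, we show that the minimax regret is $\tilde\Theta(\min\{\sqrt{Tn},\,T^{3/5}\})$. The lower bound already holds for i.i.d. coefficients.

## 1 Introduction

In *dynamic pricing* with linear demand and unlimited supply, expected revenue depends only on the mean intercept and the mean slope. Once stock is limited, the whole distribution of demand matters. Xu et al. (2025a) introduced a model that combines pricing, inventory and *resource allocation*, and stated an $\tilde O(\sqrt{Tmn})$ regret bound for fixed slopes and i.i.d. additive noise. Their revised paper (Xu et al., 2025b) obtains $\tilde O(\sqrt T)$ regret by estimating the slopes and translating past observations to new prices.

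Price sensitivity, however, can fluctuate just as market size does, and then observations cannot be translated. Suppose that one market draws its demand curve uniformly from $\{1-\frac p2,\ \frac12-\frac p2\}$ and another from $\{1-p,\ \frac12\}$. They have the same mean curve, and the same demand distribution at $p=0$ and at $p=1$. Yet at $p=\frac12$, a stock of $\frac12$ sells $\frac38$ on average in the first market and $\frac12$ in the second. We ask: *is $\sqrt T$ regret possible when there is no slope to learn?*

**Problem Setting.** We normalize the largest price and the total stock to one, and write $\mathcal I=\{I\in\mathbb R_+^m:\|I\|_1\le1\}$. The inventory costs $\gamma\in[0,1]^m$ and the supply costs $C_{ij}\ge0$ are known.

> **Pricing and Allocation with Changing Slopes.** An adversary fixes a hidden sequence $a_t,b_t\in\mathbb R_+^n$. For $t=1,\dots,T$:
> 1. The seller chooses $I_t\in\mathcal I$ and $p_t\in[0,1]$.
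> 2. The seller observes $D_t(p_t)$, where $D_t(p)=(a_t-b_tp)^+$ coordinatewise.
> 3. The seller allocates optimally and earns $\Pi_t(I_t,p_t)$.

Here $\Pi_t(I,p)=G(I,p,D_t(p))-\langle\gamma,I\rangle$, and

$$G(I,p,D)=\max_{X\ge0}\Big\{\sum_{i,j}(p-C_{ij})X_{ij}\ :\ \sum_jX_{ij}\le I_i,\ \ \sum_iX_{ij}\le D_j\Big\}.\tag{1}$$

**Assumptions.** Each result uses one of two conditions, imposed in all periods.

- **(A) Bounded market:** $\|a_t\|_1\le1$ and $\|b_t\|_1\le1$. Consumers may be priced out.
- **(B) No dropout:** $a_t\ge b_t$, with no bound on either vector.

The model of Xu et al., with nonnegative demand, is the case $a_t=a+N_t$, $b_t=b$ of (B).

**Goals and Metrics.** Policies are measurable and may randomize. Their regret is

$$\mathrm{Reg}=\max_{I,p}\sum_{t=1}^T\Pi_t(I,p)-\mathbb E\sum_{t=1}^T\Pi_t(I_t,p_t).$$

For i.i.d. coefficients, its expectation is at least the regret against the best decision for the true distribution. We assume $T\ge3$. All hidden constants are absolute, and a tilde hides powers of $\log(mnT)$.

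### 1.1 Summary of Results

1. **Square-root regret against an adversary.** Algorithm 1 has regret $\tilde O(\sqrt{Tmn})$ under (A) and $\tilde O(n^{1/4}\sqrt{Tm})$ under (B). The second bound has a smaller power of $n$ than either bound of Xu et al., and it needs no stationarity.
2. **The minimax rate.** Under (A), regret $\tilde O(T^{3/5})$ is attainable on every network, and regret $\Omega(\min\{\sqrt{Tn},T^{3/5}\})$ is unavoidable. For fixed $m$ this determines the rate for all $n$ and $T$, up to logarithms. The two regimes meet at $n\approx T^{1/5}$.

To our knowledge, the best guarantee previously available for arbitrary changing slopes was the generic $\tilde O(T^{2/3})$ from discretizing the price (Kleinberg, 2004), even for $m=n=1$.

## 2 Algorithm

The algorithm keeps a weight for each decision $z=(I,p)$ in a finite grid $\mathcal Z$. Appendix C defines its components and parameters.

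> **Algorithm 1: Multiscale Weights**
>
> Set $w_1(z)=1$ for all $z\in\mathcal Z$. For $t=1,\dots,T$:
> 1. Draw $(I_t,p_t)$ from $\pi_t\propto w_t$ and observe $D_t(p_t)$.
> 2. For every $z=(I,p)$, compute
> $$Y_t(z)=\sum_{k=k_0}^K\mathcal K_{t,k}(p,p_t)\,\psi_{z,k}(D_t(p_t))-\langle\gamma,I\rangle,\qquad s_t(z)=1+\sum_{k=k_0}^KA_k\sqrt{\mathcal K_{t,k}(p,p)}.$$
> 3. Set $w_{t+1}(z)=w_t(z)\big(1+\eta Y_t(z)+\eta^2Y_t(z)^2+28\eta^2s_t(z)^2\big)$.

### 2.1 Overview: Smoothing in Demand, Regressing on Price

The seller knows $G$ and sees the demand vector. It can therefore split $G(I,p,\cdot)$ into components $\psi_{z,k}$ and evaluate each one separately at the observed demand. We take $\psi_{z,k}$ to be the difference between Gaussian smoothings at two consecutive dyadic scales. Under (A), it has two properties.

(a) **It is small.** Its magnitude is at most $A_k=O(n2^{-k})$.

(b) **It is low-dimensional in price.** Along *any* admissible demand curve, it is nearly a piecewise polynomial with $2^k$ pieces and logarithmic degree.

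Level $k$ thus behaves like a linear bandit of dimension $\tilde O(2^k)$ with rewards of size $A_k$. The kernel $\mathcal K_{t,k}$ gives its least-squares estimator, whose typical standard deviation is $\tilde O(n2^{-k/2})$. These deviations are summable over $k$. The algorithm never estimates a slope or locates a kink.

## 3 Regret Analysis

We state the three theorems and outline their proofs. Appendices D and F contain the complete arguments.

**Theorem 3.1 (Square-root regret).** *Algorithm 1 has regret $O(\sqrt{Tmn}\,\log(nT))$ under (A), and $O(n^{1/4}\sqrt{Tm}\,\log^{3/2}(nT))$ under (B).*

**Theorem 3.2 (Large networks).** *Under (A), some policy has regret $O(T^{3/5}\log T\sqrt{\log(mT)})$, whatever the value of $n$.*

**Theorem 3.3 (Lower bound).** *Let $C=0$ and $\gamma=0$. For all $m,n,T$ and every policy, there is an i.i.d. law of $(a_t,b_t)$ satisfying (A) under which the expected regret is $\Omega(\min\{\sqrt{Tn},T^{3/5}\})$. In each period, at most one consumer has a nonzero slope.*

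*Proof Sketch.*

1. **Summable variance.** Under (A), the coarsest level has $2^{k_0}\approx n$. The total deviation is then $\tilde O(\sqrt n)$, while $\log|\mathcal Z|=O(m\log T)$. Under (B), smoothing the logarithms of the demands allows $2^{k_0}\approx\sqrt n\log T$.
2. **Curvature on a diagonal.** Separate the price that is collected from the price that drives demand. After subtracting total demand, the best expected profit is convex in the first and concave in the second. Such a function has bounded total curvature along the diagonal. Hence $\tilde O(N)$ test prices give bias $O(N^{-2})$, and we balance $T/N^2$ against $\sqrt{NT}$.
3. **Hiding in a crowd.** We place one price-sensitive consumer among insensitive ones whose demands have a random density. This embeds a bandit with about $\min\{n,T^{1/5}\}$ arms. ∎

## A Related Works

**Pricing and Inventory.** The closest work is Xu et al. (2025b), whose high-probability $\tilde O(\sqrt T)$ bound is linear in $n$ and assumes fixed slopes. The exponent $3/5$ also appears in Chen et al. (2024), with a contextual extension in Han et al. (2026). Those papers treat a fixed smooth nonparametric curve with additive noise and censoring. In our model every realized curve is linear until it reaches zero, and the exponent comes from the number of consumers.

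**Decision-Dependent Distributions.** Jagadeesan et al. (2022) also evaluate a known loss at observed outcomes, and they separate the two roles of the decision as we do in Appendix D.2. In a stationary setting they obtain $\tilde O(\sqrt T)$ regret for location families, which correspond to fixed slopes. For general Lipschitz shifts in one dimension, their worst-case bound is $\tilde O(T^{2/3})$. Recovering the law of random linear coefficients is an ill-posed Radon inversion (Hoderlein et al., 2010). That viewpoint suggested our decomposition, though we never recover the law.

**Bandit Techniques.** Theorem 3.1 builds on linear-bandit estimators (Dani et al., 2007), optimistic bonuses (Auer et al., 2002), local polynomials (Wang et al., 2021) and chaining (Cesa-Bianchi et al., 2017). The new step is to chain in demand space, which makes every level observable from one price. Theorem 3.2 follows the Bayesian method of Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Theorem 3.3 perturbs a flat revenue curve as in Kleinberg and Leighton (2003). Its divergence bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

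## B Problem Setup

Let $\mathcal D(p)=\{(\lambda,\mu)\in[0,1]^{m+n}:\lambda_i+\mu_j\ge p-C_{ij}\text{ for all }i,j\}$.

**Lemma B.1.** *For $I\in\mathcal I$, $p\in[0,1]$ and $D\ge0$,*

$$G(I,p,D)=\min_{(\lambda,\mu)\in\mathcal D(p)}\langle\lambda,I\rangle+\langle\mu,D\rangle.\tag{2}$$

*Moreover:*

1. *$0\le G\le\min\{1,\|D\|_1\}$. The function $G$ is nondecreasing and $1$-Lipschitz for $\|\cdot\|_1$ in $I$ and in $D$. It is convex and $1$-Lipschitz in $p$.*
2. *$|G(I,p,De^y)-G(I,p,D)|\le\|y\|_\infty$, where $De^y=(D_je^{y_j})_j$.*
3. *If $0\le I'\le I$ and $0\le p'\le p$, then $\Pi_t(I',p')\ge\Pi_t(I,p)-\|I-I'\|_1-(p-p')$.*

The proof is in Appendix F.1. In particular, $|\Pi_t|\le1$. Define $\mathcal I_0=\mathcal I\cap(mT)^{-1}\mathbb Z^m$. Rounding down to $\mathcal I_0$ loses at most $1/T$ per period, and $|\mathcal I_0|=\binom{mT+m}{m}\le(e(T+1))^m$.

**Remark B.2.** We cannot reduce the problem to concave pieces between consecutive supply costs. Take $m=n=1$, $C=0$, $\gamma=\frac12$ and $D(p)=1-p$. The best profit at price $p$ is $(p-\frac12)^+(1-p)$, which equals $0,0,\frac1{16}$ at $p=\frac14,\frac12,\frac34$. This is a counterexample to Lemma B.4 of Xu et al. (2025a). The revised paper does not use that lemma.

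## C Algorithm Details

### C.1 Grid and Parameters

| | price map $P(u)$ | $\Lambda$ | $\Gamma$ |
|---|---|---|---|
| (A) | $u$ | $1$ | $2n$ |
| (B) | $1-T^{-u}$ | $\sqrt n\log T$ | $\sqrt n\log T$ |

Set

$$K=\lceil2\log_2T\rceil,\quad k_0=\lceil\log_2\Gamma\rceil,\quad r=\lceil6\log(9nT^3)\rceil,\quad h_k=\frac{\Lambda2^{-k}}{\sqrt r},\quad A_k=3\Gamma2^{-k}.$$

Let $\mathcal P=\{P(i2^{-K}):0\le i<2^K\}$, $\mathcal Z=\mathcal I_0\times\mathcal P$ and $\eta=\sqrt{\log|\mathcal Z|/(r\Gamma T)}$. Every price has a point of $\mathcal P$ at most $2/T$ below it. By Lemma B.1, restricting the benchmark to $\mathcal Z$ costs at most $3$ in total.

If $r\Gamma\log|\mathcal Z|\ge T$, Theorem 3.1 follows from $\mathrm{Reg}\le2T$, and the algorithm may play arbitrarily. We assume otherwise. Then $\Gamma\le T$, $k_0\le K$ and $2/T\le\eta\le1$.

### C.2 Components

For $z=(I,p)$ write $f_z=G(I,p,\cdot)$. With $\xi$ a standard Gaussian vector in $\mathbb R^n$, define

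$$f_{z,k}(D)=\begin{cases}\mathbb E\,f_z\big((D+h_k(\xi-\sqrt r\,\mathbf 1))^+\big)&\text{under (A)},\\[2pt] \mathbb E\,f_z(De^{h_k\xi})&\text{under (B)}.\end{cases}$$

The downward shift under (A) makes the unobserved negative part of $a_t-b_tp_t$ almost irrelevant. Put $\psi_{z,k_0}=f_{z,k_0}$, and $\psi_{z,k}=f_{z,k}-f_{z,k-1}$ for $k>k_0$.

### C.3 Kernels

Let $\mathcal V_k$ be the space of functions on $\mathcal P$ that are polynomials in $u$ of degree less than $r$ on each interval $[i2^{-k},(i+1)2^{-k})$. These spaces are nested and contain the constants, and $\dim\mathcal V_k\le r2^k$.

The price marginal of $\pi_t$ has full support. Take a basis $(e_j)$ of $\mathcal V_k$ that is orthonormal for this marginal, and set $\mathcal K_{t,k}(p,q)=\sum_je_j(p)e_j(q)$. Write $\mathbb E_t$ for expectation given the history before period $t$. For $v\in\mathcal V_k$,

$$\mathbb E_t[\mathcal K_{t,k}(p,p_t)v(p_t)]=v(p),\qquad\mathbb E_t\mathcal K_{t,k}(p,p_t)^2=\mathcal K_{t,k}(p,p)\ge1,\qquad\mathbb E_t\mathcal K_{t,k}(p_t,p_t)\le r2^k.\tag{3}$$

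## D Regret Analysis Details

We derive each theorem from lemmas that are proved in Appendix F. Notation introduced in D.2 and D.3 is local to that argument.

### D.1 Square-Root Regret

**Lemma D.1 (Smoothing).** *Let $z\in\mathcal Z$ and $k_0\le k\le K$. Then $|f_{z,k}-f_z|\le\Gamma2^{-k}$. On $\mathcal P$, the function $q\mapsto f_{z,k}(D_t(q))$ is within $\varepsilon=1/(3T^3)$ of $\mathcal V_k$ in sup norm.*

**Lemma D.2 (Moments).** *For all $t$ and $z$,*

$$|\mathbb E_tY_t(z)-\Pi_t(z)|\le\eta s_t(z)^2,\qquad\mathbb E_tY_t(z)^2\le s_t(z)^2,\qquad\sum_z\pi_t(z)s_t(z)^2\le128r\Gamma.$$

**Lemma D.3 (One update).** *The ratio $M_t(z)=w_{t+1}(z)/w_t(z)$ is positive and satisfies*

$$\mathbb E_t\log M_t(z)\ge\eta\Pi_t(z),\qquad\mathbb E_tM_t(z)\le1+\eta\Pi_t(z)+30\eta^2s_t(z)^2.$$

*Proof of Theorem 3.1.* Let $\Sigma_t=\sum_zw_t(z)$. Jensen's inequality and Lemmas D.2 and D.3 give

$$\mathbb E_t\log(\Sigma_{t+1}/\Sigma_t)\le\eta\,\mathbb E_t\Pi_t(I_t,p_t)+3840\eta^2r\Gamma.$$

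For every $z$ we also have $\mathbb E\log\Sigma_{T+1}\ge\mathbb E\log w_{T+1}(z)\ge\eta\sum_t\Pi_t(z)$. Since $\Sigma_1=|\mathcal Z|$,

$$\mathrm{Reg}\le3+\frac{\log|\mathcal Z|}{\eta}+3840\eta r\Gamma T=O\big(\sqrt{r\Gamma T\log|\mathcal Z|}\big).$$

Now substitute $r=O(\log(nT))$, $\log|\mathcal Z|=O(m\log T)$ and the two values of $\Gamma$. ∎

### D.2 Large Networks

Restrict decisions to $\mathcal I_0\times\mathcal P_0$, where $\mathcal P_0=\{0,\frac1T,\dots,\frac{T-1}T\}$. This costs at most $2$. The seller keeps only the signal $\tilde D_t(p_t)$, obtained by rounding each demand down to a multiple of $1/(nT)$. Thus $\|\tilde D_t(p)-D_t(p)\|_1\le1/T$. There are finitely many signals, so every policy in this game is measurable.

We use Theorem 1 of Lattimore and Szepesvári (2019). Consider a game with finitely many actions, in which a bounded loss and a signal are functions of the action and the adversary's outcome. Its minimax regret against fixed outcome sequences equals the supremum, over finitely supported priors on sequences, of the least Bayesian regret.

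Fix such a prior, and let $(I^*,p^*)$ be the best grid decision in hindsight. Given the sequence, independently draw a vertex $v^*$ of the simplex $\mathcal I$ with mean $I^*$. Put $\omega=(v^*,p^*)$, whose entropy is at most $\log(T(m+1))$. Let $\iota_t$ be the mutual information, given the history, between $\omega$ and the action and signal of period $t$.

**Lemma D.4 (Diagonal curvature).** *Let $H:[0,1]^2\to\mathbb R$ be convex in its first argument, concave in its second, and $1$-Lipschitz in each. For $x<y<u$ put*

$$\operatorname{bend}(x,y,u)=\frac{H(y,y)-H(y,x)}{y-x}-\frac{H(y,u)-H(y,y)}{u-y}\ \ge0.$$

*Every finite increasing sequence $(x_i)$ satisfies $\sum_i\operatorname{bend}(x_{i-1},x_i,x_{i+1})\le4$.*

**Lemma D.5 (Regret and information).** *Let $L=\lfloor\log_2T\rfloor+1$ and let $N\ge1$ be an integer. After any history, some distribution of $(I_t,p_t)$ satisfies*

$$\mathbb E_t[\Pi_t(I^*,p^*)-\Pi_t(I_t,p_t)]\le\frac{10}T+\frac9{N^2}+39L\sqrt{N\iota_t}.$$

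*Proof of Theorem 3.2.* The chain rule gives $\sum_t\mathbb E\iota_t\le\log(T(m+1))$. By Lemma D.5 and Cauchy–Schwarz, the Bayesian regret is at most

$$10+9T/N^2+39L\sqrt{NT\log(T(m+1))}.$$

Take $N=\lceil T^{1/5}\rceil$ and apply the minimax theorem. ∎

### D.3 The Lower Bound

Under (A) with $C=0$ and $\gamma=0$, a full inventory earns $p\|D\|_1$. No inventory earns more or changes the observation, so only the price matters. We construct coefficients with $\|a\|_1\le3$ and $\|b\|_1\le1$, and divide them by $3$ at the end.

Fix a smooth probability density $\kappa$ supported in $[\frac12,1]$, with mean $\bar\beta$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi''(0)=1$. For a small absolute constant $c>0$, set

$$N=\min\{n,\lfloor T^{1/5}\rfloor\},\qquad w=\frac1{48N},\qquad\epsilon=c\sqrt{N/T}\le cN^{-2}.$$

For $1\le i\le12N$, let $x_i=\frac12+(2i-1)w$ and $J_i=(x_i-w,x_i+w)$. These windows are disjoint and lie in $[\frac12,1]$. Let $d_l=2^lw$ and $n_l=\lceil N4^{-l}\rceil$, where $l$ runs from $1$ to the first index with $d_l\ge1$.

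**The crowd.** List $\cos\pi y,\sin\pi y,\cos2\pi y,\dots$ as $\varphi_1,\varphi_2,\dots$. Let $\theta_k=\zeta_k/(4k^2)$, where the $\zeta_k$ are independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. Since $\sum_k|\theta_k|<\frac12$,

$$\rho_\theta=\tfrac12+\sum_k\theta_k\varphi_k$$

is a positive probability density on $[-1,1]$. In each period, draw a fresh $\theta$ for each $l$. Group $l$ has $n_l-1$ consumers. Each has slope zero and intercept $(d_ly)^+$, with its own independent $y\sim\rho_\theta$.

**One more consumer.** With probability $\frac12$, this consumer has demand $\beta(V-p)^+$, where $\beta\sim\kappa$ and $V$ are independent. Otherwise it is an extra member of one group. It joins group $l$ with probability $q_l\propto4^{-l}$, where $\sum_lq_l=\frac12$. Thus $4^{-l}\le q_l\le2\cdot4^{-l}$.

This uses $1+\sum_l(n_l-1)\le N$ consumers. Give them uniformly random distinct labels, and set all other demands to zero. The total demand of the crowd is at most $\sum_lN4^{-l}d_l\le Nw$. Including the extra member, the mean total demand of the zero-slope consumers is a constant $c_0\le(N+2)w\le\bar\beta/8$.

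**The instances.** In instance $0$, the variable $V$ has density $1/(2v^3)$ on $[\frac12,1]$ and an atom of mass $\frac14$ at $2-8c_0/\bar\beta\in[1,2]$. The required norm bounds hold because $V\le2$ and $d_l<2$. The mean total demand is

$$\frac{\bar\beta}2\,\mathbb E(V-p)^++c_0=\begin{cases}\bar\beta(1-p)/2,&p\le\frac12,\\ \bar\beta/(8p),&p\ge\frac12.\end{cases}$$

Expected revenue is therefore at most $\bar\beta/8$, with equality on $[\frac12,1]$.

Instance $i$ adds $\sigma_i(v)=\epsilon w^{-2}\chi^{(4)}((v-x_i)/w)$ to the density of $V$. For small $c$ this is still a probability law. Two integrations by parts show that expected revenue changes by $\frac12\bar\beta\epsilon\,p\,\chi''((p-x_i)/w)$. Hence in instance $i$, every price outside $J_i$ earns at least $\epsilon/8$ less than $x_i$.

**Lemma D.6 (Hiding).** *Let $P_{i,p}$ be the law of the demand vector at price $p$ in instance $i$. There is a constant $C_1$, independent of $c$, such that $\sum_i\mathrm{KL}(P_{0,p}\|P_{i,p})\le C_1\epsilon^2$ for every $p\in[0,1]$.*

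*Proof of Theorem 3.3.* Let $\mathbb P_i$ be the law of the whole history in instance $i$. Let $T_i$ count the periods with $p_t\in J_i$. The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le C_1\epsilon^2T$. By Pinsker's inequality and Cauchy–Schwarz,

$$\frac1{12N}\sum_i\mathbb E_{\mathbb P_i}T_i\le\frac T{12N}+T\sqrt{\frac{C_1\epsilon^2T}{24N}}\le\frac T2$$

when $c$ is small. After the division by $3$, some instance has expected regret at least $\epsilon T/48=c\sqrt{NT}/48$. ∎

## E More Discussions

**Other allocation rules.** Under (A), Lemmas D.1–D.3 use only that each $f_z$ is known, takes values in $[0,1]$ and is $1$-Lipschitz in demand. The bound $O(\sqrt{rnT\log|\mathcal Z|})$ against the best grid decision therefore holds for any second stage with these properties. The second stage need not be a linear program.

**Remaining gaps.** We have not shown that the factor $\sqrt m$ in Theorem 3.1 is necessary. Our lower bound uses consumers who are priced out, so it also leaves open whether $n^{1/4}$ is optimal under (B). The exponent of $T$ under (B) is optimal by the lower bound of Xu et al. (2025b).

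**Computation.** Our results concern expected regret and make no claim of efficiency. Algorithm 1 stores $T^{O(m)}$ weights, and the policy in Theorem 3.2 is obtained nonconstructively.

## F Proof Details

### F.1 Proof of Lemma B.1

Equation (2) is linear programming duality. Capping the multipliers at one preserves feasibility, because $p-C_{ij}\le1$. Monotonicity and the Lipschitz bounds in $I$ and $D$ follow from (2).

By (1), $G$ is a maximum of affine functions of $p$, whose slopes $\sum X_{ij}$ lie in $[0,\min\{1,\|D\|_1\}]$. Each of these functions is at most its slope, and $X=0$ is feasible. This proves the rest of part 1.

An allocation feasible for $D$ becomes feasible for $De^y$ after scaling by $e^{-\|y\|_\infty}$. Scaling an optimal allocation loses at most $1-e^{-\|y\|_\infty}\le\|y\|_\infty$. The same holds in the other direction, which proves part 2.

Part 3 follows from part 1, since a lower price raises demand and a smaller inventory costs less. ∎

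### F.2 Proof of Lemma D.1

By Lemma B.1, $|f_{z,k}-f_z|$ is at most $h_kn(1+\sqrt r)\le\Gamma2^{-k}$ under (A). Under (B) it is at most $h_k\mathbb E\|\xi\|_\infty\le h_k\sqrt{2\log(2n)}\le\Gamma2^{-k}$.

For the second claim, let $\phi:\mathbb R^n\to[0,1]$ be measurable. The function $x\mapsto\mathbb E\phi(x+h_k\xi)$ has the entire extension

$$\phi_k(x)=(2\pi h_k^2)^{-n/2}\int\phi(y)\exp\Big(-\sum_j\frac{(y_j-x_j)^2}{2h_k^2}\Big)dy,\qquad|\phi_k(x)|\le\exp\frac{\|\operatorname{Im}x\|_2^2}{2h_k^2}.$$

Fix a level-$k$ interval with midpoint $u_0$. Suppose that $x(u)$ is holomorphic near the disc $|u-u_0|\le2^{-k}$, is real for real $u$, and satisfies

$$\|\operatorname{Im}x(u)\|_2\le\Lambda2^{-k}=h_k\sqrt r\quad\text{on the disc}.\tag{4}$$

Then $|\phi_k(x(u))|\le e^{r/2}$ on the disc. By Cauchy's estimates, its Taylor polynomial of degree $r-1$ at $u_0$ has error at most $2^{1-r}e^{r/2}\le2e^{-r/6}$ on the interval.

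*Under (A),* take $\phi(y)=f_z(y^+)$ and $x(u)=a_t-b_tu-h_k\sqrt r\,\mathbf 1$. Condition (4) holds because $\|b_t\|_2\le1$. For $v\le0$ we have $(y^++v)^+=(y+v)^+$. The integrands defining $f_{z,k}(D_t(u))$ and $\phi_k(x(u))$ therefore agree whenever $\max_j\xi_j\le\sqrt r$. So the two values differ by at most $ne^{-r/2}$.

*Under (B),* omit the coordinates with $a_{t,j}=0$, whose demand is identically zero. Take $\phi(y)=f_z(e^y)$ and $x_j(u)=\log(a_{t,j}-b_{t,j}+b_{t,j}T^{-u})$. On the disc, $T^{-u}$ lies in the sector $|\arg|\le2^{-k}\log T\le1$. The quantity inside the logarithm is then nonzero and lies in the same sector. This gives (4), and $\phi_k(x(u))=f_{z,k}(D_t(P(u)))$ exactly.

In both cases the total error is at most $(n+2)e^{-r/6}\le\varepsilon$. ∎

### F.3 Proof of Lemma D.2

Lemma D.1 gives $|\psi_{z,k}|\le A_k$ for $k>k_0$. The same bound holds for $k=k_0$, because $A_{k_0}\ge1$. Minkowski's inequality and (3) then give $\mathbb E_tY_t(z)^2\le s_t(z)^2$. They also give

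$$\Big(\sum_z\pi_t(z)s_t(z)^2\Big)^{1/2}\le1+\sum_{k\ge k_0}3\Gamma2^{-k}\sqrt{r2^k}\le1+\frac{3\sqrt{r\Gamma}}{1-2^{-1/2}}\le\sqrt{128r\Gamma}.$$

For the bias, note that $\psi_{z,k}(D_t(\cdot))$ is within $2\varepsilon$ of $\mathcal V_k$, since the spaces are nested. By (3),

$$\big|\mathbb E_t[\mathcal K_{t,k}(p,p_t)\psi_{z,k}(D_t(p_t))]-\psi_{z,k}(D_t(p))\big|\le2\varepsilon\Big(1+\sqrt{\mathcal K_{t,k}(p,p)}\Big)\le4\varepsilon\sqrt{\mathcal K_{t,k}(p,p)}.$$

The components sum to $f_{z,K}$, which is within $\Gamma2^{-K}\le1/T$ of $f_z$. Also $A_k\ge A_K\ge3/(2T^2)$. The bias is therefore at most

$$\frac1T+\frac{4\varepsilon s_t(z)}{A_K}\le\frac{2s_t(z)}T\le\eta s_t(z)^2.\qquad∎$$

### F.4 Proof of Lemma D.3

Write $x=\eta Y_t(z)$, $\sigma=\eta s_t(z)$ and $y=1+x+x^2\ge\frac34$, so that $M_t(z)=y+28\sigma^2$. Lemma D.2 gives $|\mathbb E_tx-\eta\Pi_t(z)|\le\sigma^2$ and $\mathbb E_tx^2\le\sigma^2$. This proves the upper bound.

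If $\sigma>1$, then $\log M_t(z)>1\ge\eta\Pi_t(z)$. Suppose now that $\sigma\le1$. We have $\log y\ge x-x^2$ for every real $x$. For $x\ge-\frac12$ this follows from $\log(1+x)\ge x-x^2$, and otherwise from $\log\frac34>-\frac34$. Hence $\mathbb E_t\log y\ge\eta\Pi_t(z)-2\sigma^2$.

Moreover $\mathbb E_ty\le4$, and $\log(1+28\sigma^2/y)$ is convex and decreasing in $y$. Its expectation is thus at least $\log(1+7\sigma^2)\ge2\sigma^2$. Adding the two estimates proves the lower bound. ∎

### F.5 Proof of Lemma D.4

For $x<y$ let $M(x,y)=(H(y,x)-H(x,y))/(y-x)\in[-2,2]$. Expanding gives

$$M(y,u)-M(x,y)=\operatorname{bend}(x,y,u)+\Big[\frac{H(u,y)-H(y,y)}{u-y}-\frac{H(y,y)-H(x,y)}{y-x}\Big].$$

The bracket is nonnegative by convexity. The left side telescopes along the sequence. ∎

### F.6 Proof of Lemma D.5

All probabilities are conditional on the history, and we write $D=D_t$.

**Step 1: a convex–concave function.** By (2),

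$$\Phi(I,p,d):=G(I,p,d)-\langle\gamma,I\rangle-\|d\|_1=\min_{(\lambda,\mu)\in\mathcal D(p)}\langle\lambda-\gamma,I\rangle-\langle\mathbf 1-\mu,d\rangle.\tag{5}$$

This function is $1$-Lipschitz in $d$, and it lies in $[-2,0]$ when $\|d\|_1\le1$. Each $D_j(q)$ is convex and $\mu_j\le1$, so $\Phi(I,p,D(q))$ is jointly concave in $(I,q)$. It is also convex in $p$. Therefore

$$H(p,q)=\max_{I\in\mathcal I}\mathbb E\,\Phi(I,p,D(q))$$

satisfies the hypotheses of Lemma D.4. The function $S(q)=\mathbb E\|D(q)\|_1$ is convex, with slopes in $[-1,0]$. The best expected profit at price $p$ is $W(p)=H(p,p)+S(p)\in[0,1]$. Put $\Delta(p)=\max_{\mathcal P_0}W-W(p)$.

**Step 2: the sampling distribution.** Make the quantiles of $p^*$ at levels $\frac1N,\dots,\frac{N-1}N$ into singletons. Cut the remaining intervals of $\mathcal P_0$ at the multiples of $1/N$. This gives at most $3N$ intervals, called *cells*, of diameter at most $1/N$. Each cell is a singleton or contains $p^*$ with probability at most $1/N$.

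Split each cell into at most $L$ *layers* according to $\lfloor\log_2\max\{1,T\Delta(p)\}\rfloor$. In a layer with least element $\ell$, let $\{\ell\}$ be one *group*. Group the other prices by $\lfloor\log_2(T(p-\ell))\rfloor$. There are at most $6NL^2$ groups in all.

The *anchors* of a price $p$ are $\ell$ and the least and greatest elements $q,q'$ of its group. Each anchor has $\Delta$-value at most $2\Delta(p)+2/T$. Since $p-q\le q-\ell$, we can write

$$p=(1+\theta)q-\theta\ell=(1-\tau)q+\tau q',\qquad\theta,\tau\in[0,1],$$

taking $\theta=\tau=0$ if $p=q$.

With probability $\frac12$, post a maximizer of $W$ on $\mathcal P_0$. Otherwise draw a price from the law of $p^*$, and post one of its three anchors uniformly at random. Use the inventory with the best expected profit at the posted price, rounded down to $\mathcal I_0$. Then

$$\mathbb E\,\Pi_t(I_t,p_t)\ge\mathbb E\,W(p^*)-2/T.\tag{6}$$

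Let $\delta(\omega)$ be the largest total variation distance, over the anchors $x$ of $p^*$, between the law of $\tilde D(x)$ given $\omega$ and its unconditional law. Let $\alpha(p)$ be the probability that $p^*$ lies in the group of $p$. Each anchor of $p$ is posted with probability at least $\alpha(p)/6$. Pinsker's inequality thus gives $\iota_t\ge\frac13\mathbb E[\alpha(p^*)\delta(\omega)^2]$. Since $\mathbb E[1/\alpha(p^*)]\le6NL^2$, Cauchy–Schwarz yields

$$\mathbb E\,\delta(\omega)\le L\sqrt{18N\iota_t}.\tag{7}$$

**Step 3: an affine upper bound on profit.** Fix $p$, and let $\bar I$ attain $H(p,\ell)$. Apply the bilinear minimax theorem to the expectation of (5) at $d=\tilde D(q)$. It provides multipliers in $\mathcal D(p)$, one pair for each value of $d$. Write $U(I,d)$ for the affine expression in (5) with these multipliers. Then, for all $I\in\mathcal I$,

$$\Phi(I,p,d)\le U(I,d)\in[-2,1],\qquad\mathbb E\,U(I,\tilde D(q))\le H(p,q)+1/T.$$

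Define the following affine function of $I$:

$$B_p(I)=(1+\theta)\,U\Big(\frac{I+\theta\bar I}{1+\theta},\tilde D(q)\Big)-\theta\,\Phi(\bar I,p,\tilde D(\ell))+(1-\tau)\|\tilde D(q)\|_1+\tau\|\tilde D(q')\|_1.$$

We have $q=(p+\theta\ell)/(1+\theta)$. Joint concavity from Step 1 and convexity of $\|D(\cdot)\|_1$ therefore give $\Pi_t(I,p)\le B_p(I)+4/T$, where $4/T$ covers the rounding. For every fixed $I$ we also have $\mathbb EB_p(I)\le W(p)+\operatorname{err}(p)+4/T$, where

$$\operatorname{err}(p)=\big[(1+\theta)H(p,q)-\theta H(p,\ell)-H(p,p)\big]+\big[(1-\tau)S(q)+\tau S(q')-S(p)\big].$$

Since $B_p$ is affine, $\mathbb EB_{p^*}(I^*)=\mathbb EB_{p^*}(v^*)$. Each term of $B_p(v)$ depends on the signal at one anchor, and the ranges of the terms have total length at most $6+2+1=9$. Conditioning on $\omega=(v,p)$ thus changes the mean of $B_p(v)$ by at most $9\delta(\omega)$. Hence

$$\mathbb E\,\Pi_t(I^*,p^*)\le\mathbb E\,W(p^*)+\mathbb E\operatorname{err}(p^*)+9\,\mathbb E\,\delta(\omega)+8/T.\tag{8}$$

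**Step 4: the bias.** If $p=q$, then $\operatorname{err}(p)=0$. This covers all singleton cells. Otherwise $\ell<q<p$. Write $\operatorname{sl}(x,y)$ for the secant slope of $H(p,\cdot)$ over $[x,y]$. The first bracket of $\operatorname{err}(p)$ equals

$$(p-q)\big(\operatorname{sl}(\ell,q)-\operatorname{sl}(q,p)\big)=(p-q)(1+\theta)\big(\operatorname{sl}(\ell,p)-\operatorname{sl}(q,p)\big)\le\frac2N\operatorname{bend}\Big(\ell,p,p+\frac1{2T}\Big),$$

where the inequality uses concavity. The second bracket is at most $(S'_-(q')-S'_+(q))/N$.

In each cell where $\operatorname{err}$ takes a positive value, choose a maximizer. The resulting triples $(\ell,p,p+\frac1{2T})$ concatenate into an increasing sequence, and the intervals $[q,q']$ are disjoint. By Lemma D.4 and the slope bound on $S$, the maxima sum to at most $9/N$. Each of these cells has probability at most $1/N$, so $\mathbb E\operatorname{err}(p^*)\le9/N^2$. Combining this with (6)–(8) proves the lemma. ∎

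### F.7 Proof of Lemma D.6

We reveal the unordered list of untruncated values: $\beta(V-p)$ for a sensitive consumer, and $d_ly$ for each member of group $l$. The demand vector is obtained from this list by a random map that does not depend on the instance. By data processing, it suffices to prove the lemma for the laws of the list, which we again call $P_{i,p}$.

Fix $p$ and $i$. Let $l\ge1$ be the least index with $d_l\ge|p-x_i|+w$. For a given $p$, at most $2^l$ windows have index $l$. Let $s$ be the density of the image of the signed measure $\kappa(\beta)\sigma_i(v)\,d\beta\,dv$ under the map $y=\beta(v-p)/d_l$. Explicitly,

$$s(y)=d_l\int\kappa(\beta)\,\sigma_i(p+d_ly/\beta)\,\frac{d\beta}\beta.$$

This function is smooth, has compact support in $(-1,1)$, and integrates to zero.

**Step 1: the perturbation decays with $l$.** We claim that

$$\|s''\|_\infty=O\big((\epsilon/w)\,16^{-l}\big).\tag{9}$$

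For $l\le2$, this follows by differentiating the formula for $s$. For $l\ge3$, minimality of $l$ gives $\frac14\le|v-p|/d_l\le1$ for $v\in J_i$. Write

$$s(y)=\int\sigma_i(v)\,R\big(y,(v-p)/d_l\big)\,dv,\qquad R(y,u)=\kappa(y/u)/|u|.$$

Each derivative of $R$ is bounded on the set $|y|\le1$, $\frac14\le|u|\le1$. Also $\sigma_i(v)=\epsilon w^2\frac{d^4}{dv^4}\chi((v-x_i)/w)$. Four integrations by parts give $|s''|=O(\epsilon w^3d_l^{-4})$, which is (9).

Expand $s=\sum_ks_k\varphi_k$. By Parseval's identity and (9),

$$\sum_kk^4s_k^2=O\big((\epsilon/w)^2\,256^{-l}\big).\tag{10}$$

**Step 2: the crowd absorbs it.** For $y\in[-1,1]^{n_l}$, define

$$F_\theta(y)=\prod_{j=1}^{n_l}\rho_\theta(y_j),\qquad\bar F=\mathbb E_\theta F_\theta,\qquad\dot F(y)=\frac1{n_l}\,\mathbb E_\theta\sum_js(y_j)\prod_{j'\ne j}\rho_\theta(y_{j'}).$$

Let $\mathsf M$ be the Markov kernel that multiplies $y$ by $d_l$, appends independent draws of all other groups, and forgets the order. Instances $i$ and $0$ differ only when the extra consumer is sensitive. In both, that consumer joins group $l$ with probability $q_l$. Therefore

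$$P_{i,p}-P_{0,p}=\tfrac12\,\mathsf M\dot F,\qquad P_{i,p}\ge q_l\,\mathsf M\bar F.\tag{11}$$

We have $n_l\dot F=\sum_ks_k\,\mathbb E_\theta\,\partial_{\theta_k}F_\theta$, and the series converges absolutely by (10). The density $g_k$ of $\theta_k$ vanishes at both endpoints and has Fisher information $16\pi^2k^4$. Integrating by parts in each $\theta_k$ gives

$$n_l\dot F=\mathbb E_\theta[F_\theta Z],\qquad Z=-\sum_ks_k\frac{g_k'(\theta_k)}{g_k(\theta_k)},\qquad\mathbb EZ^2=16\pi^2\sum_kk^4s_k^2.$$

The terms of $Z$ are independent and centered, so this series converges in $L^2$. Cauchy–Schwarz gives $(n_l\dot F)^2\le\bar F\,\mathbb E_\theta[F_\theta Z^2]$. Integrating over $y$, we obtain $\int\dot F^2/\bar F\le\mathbb EZ^2/n_l^2$.

By conditional Jensen, applying $\mathsf M$ to both measures cannot increase this integral. Now use (10), (11), $q_l\ge4^{-l}$, $n_l\ge N4^{-l}$ and $Nw=\frac1{48}$:

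$$\mathrm{KL}(P_{0,p}\|P_{i,p})\le\int\frac{(dP_{0,p}-dP_{i,p})^2}{dP_{i,p}}\le\frac{\mathbb EZ^2}{4q_ln_l^2}=O(\epsilon^24^{-l}).$$

At most $2^l$ windows have index $l$, so the sum over $i$ is $O(\epsilon^2)$. ∎

## G Conclusion

Square-root regret in joint pricing and allocation needs neither fixed slopes nor stationary noise. It suffices that each period's demand is linear until it reaches zero, and that the seller observes the demand vector. When consumers can be priced out, their number has an unavoidable cost: for a bounded market and fixed $m$, the minimax regret is $\tilde\Theta(\min\{\sqrt{Tn},T^{3/5}\})$.
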